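# A short proof of strong convergence for inertial projection and contraction algorithms with non-Lipschitz operators

Claude

*Autonomous unpublished manuscript*

**Abstract** Tan and Qin proved that four inertial projection and contraction algorithms with Armijo step sizes converge strongly for a solvable variational inequality in a real Hilbert space. Their operator is pseudo-monotone, uniformly continuous, and sequentially weakly continuous on the feasible set. We give one short, self-contained proof of all four theorems, under the original conditions on the parameters. The two correction steps are treated together because they lie on a common ray. Weak limits are identified with one fixed test point. A single inequality then gives both boundedness and convergence, with no auxiliary lemma on real sequences. The proof needs pseudo-monotonicity only on the feasible set and uniform continuity only on bounded sets.

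**Keywords** Variational inequality · Projection and contraction method · Subgradient extragradient method · Armijo line search · Pseudo-monotone mapping · Strong convergence

**Mathematics Subject Classification** 47J20 · 47J25 · 65K15

## 1 Introduction

The purpose of this paper is to simplify the convergence theory of a family of projection algorithms. Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $A:\mathcal H\to\mathcal H$. The algorithms address the problem

$$
\text{find } p\in C \text{ such that } \langle Ap,x-p\rangle\ge 0\quad\text{for all } x\in C. \tag{VIP}
$$

We write $S$ for its solution set and $P_C$ for the metric projection onto $C$.

We begin with the methods involved. From a point $q$, Korpelevich's extragradient method [1] computes a predictor $s=P_C(q-\lambda Aq)$ and then projects onto $C$ a second time. The subgradient extragradient method of Censor, Gibali and Reich [2] makes the second projection onto a half-space $H\supset C$ instead. He's projection and contraction method [3] omits it and moves to

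$$
t=q-\tau\theta d,\qquad d=q-s-\lambda(Aq-As),
$$

where $\tau\in(0,2)$ and $\theta$ is a computable step length. Dong, Jiang and Gibali [4] combined the two ideas in the correction

$$
t=P_H(q-\tau\lambda\theta As).
$$

For monotone operators, strongly convergent versions were obtained in [5, 6] by appending a Mann-type step or a viscosity step in the sense of Moudafi [7].

Tan and Qin [8] added inertia and a further step-size parameter, and allowed pseudo-monotone operators that are not Lipschitz continuous. Two corrections and two final steps give their four algorithms and their Theorems 3.1–3.4. Their analysis adapts two lemmas of Tan and Cho [9], one on the line search and one on weak limits. It then proves a descent estimate for each correction, derives a pair of recursions for each algorithm, and concludes with a lemma of Saejung and Yotkaew [10]. Related analyses, such as [11], conclude instead with Xu's lemma [12] and Maingé's case distinction [13]. An abstract convergence theory for viscosity iterations of quasi-nonexpansive mappings is given by Aoyama and Kohsaka [14].

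We prove the four theorems of [8] together, using none of these auxiliary results. There are three simplifications.

1. *The two corrections lie on one ray, and the half-space projection is the point of that ray nearest to $s$.* One expansion of a square therefore handles both. That the two search directions admit the same step length is known from He and his coauthors [15, 16]. The passage from distances to $s$ to distances to a solution is the mechanism of the hybrid extragradient method of Solodov and Svaiter [17].

2. *One fixed test point identifies weak limits.* The usual argument, found in Vuong [18] and in [11, Lemma 3.6], perturbs the test point by vanishing multiples of $As_n/\|As_n\|^2$ and treats zeros of $A$ separately. It remains in use in recent work [19, Lemma 4.3]. We apply Minty's segment argument [20] before passing to the limit, which removes both the perturbation and the extra case.

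3. *One inequality gives boundedness and convergence.* As in [10, 13], we examine the indices at which the error fails to decrease enough. We measure the decrease against a fixed tolerance, as in the usual proof of Xu's lemma, and show that there are only finitely many such indices.

Section 2 contains the facts on projections and the test-point argument. Section 3 states the algorithms and proves their convergence, and Section 4 concludes. The algorithms are unchanged, so we refer to [8] for numerical experiments.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and put $b_+=\max\{b,0\}$. The mapping $A$ is called

1. *pseudo-monotone on $C$* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge 0$ for $x,y\in C$;
2. *sequentially weakly continuous on $C$* if $w_n\in C$ and $w_n\rightharpoonup z$ imply $Aw_n\rightharpoonup Az$.

The projection $P_C$ is nonexpansive, and for $s\in C$,

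$$
s=P_C(x)\iff \langle x-s,y-s\rangle\le0\quad\text{for all } y\in C. \tag{2.1}
$$

It follows that, for any $\mu>0$, we have $q\in S$ if and only if $q=P_C(q-\mu Aq)$. It also follows that

$$
s=P_C(x)\implies s=P_C\big(s+k(x-s)\big)\quad\text{for all } k\ge0. \tag{2.2}
$$

The projection onto $H=\{x:\langle v,x-s\rangle\le0\}$ is $P_H(h)=h-\bar\mu v$, where $\bar\mu=\langle v,h-s\rangle_+/\|v\|^2$, or $\bar\mu=0$ if $v=0$. The same number $\bar\mu$ minimizes the quadratic $\|h-\mu v-s\|^2$ over $\mu\ge0$. Hence

$$
P_H(h)\ \text{ is the point of the ray }\ \{h-\mu v:\mu\ge0\}\ \text{ nearest to } s. \tag{2.3}
$$

Part (i) of the next lemma is classical; see [20, 21].

**Lemma 2.1** *Let $A$ be continuous and pseudo-monotone on $C$.*

(i) *The set $S$ is closed and convex.*

(ii) *Let $w_n\in C$, $w_n\rightharpoonup z$ and $Aw_n\rightharpoonup Az$. If $\liminf_n\langle Aw_n,x-w_n\rangle\ge0$ for every $x\in C$, then $z\in S$.*

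*Proof* Given any $z\in C\setminus S$, choose $x\in C$ with $\langle Az,x-z\rangle<0$. By continuity, a point $y$ of the open segment from $z$ to $x$ that is close enough to $z$ satisfies $\langle Ay,x-z\rangle<0$. Thus $y\in C$ and

$$
\langle Ay,z-y\rangle>0,\qquad \langle Az,x-y\rangle<0. \tag{2.4}
$$

(i) By pseudo-monotonicity, each $p\in S$ satisfies $\langle Ay,p-y\rangle\le0$ for all $y\in C$. By (2.4), no other point of $C$ does. So $S$ is an intersection of closed convex sets.

(ii) We have $z\in C$ because $C$ is weakly closed. Suppose that $z\notin S$, and take $x,y$ as in (2.4). For large $n$ we have $\langle Ay,w_n-y\rangle>0$, and hence $\langle Aw_n,w_n-y\rangle\ge0$. Therefore

$$
\langle Aw_n,x-w_n\rangle\le\langle Aw_n,x-y\rangle\to\langle Az,x-y\rangle<0,
$$

contrary to the hypothesis. □

## 3 Main results

We work under the following conditions.

- **(C1)** $C\subset\mathcal H$ is nonempty, closed and convex.
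- **(C2)** $S\ne\emptyset$.
- **(C3)** $A:\mathcal H\to\mathcal H$ is uniformly continuous on bounded sets. On $C$ it is pseudo-monotone and sequentially weakly continuous.
- **(C4)** The numbers $\zeta_n\in(0,1)$ and $\epsilon_n>0$ satisfy $\zeta_n\to0$, $\sum_n\zeta_n=\infty$ and $\epsilon_n/\zeta_n\to0$.

Condition (C3) is implied by its counterpart in [8], which requires pseudo-monotonicity and uniform continuity on all of $\mathcal H$.

### 3.1 The Mann-type and viscosity-type projection algorithms

We state the four algorithms as one scheme with two choices.

---

**Algorithm 3.1** (Tan and Qin [8])

**Initialization:** Fix $\delta,\gamma>0$, $\ell,\phi\in(0,1)$, $\beta\in(0,1/\phi)$ and $x_0,x_1\in\mathcal H$. Write $s(q,\lambda)=P_C(q-\beta\lambda Aq)$. Select one rule in Step 3 and one in Step 4, together with their parameters.

**Iterative steps:** For $n\ge1$, proceed as follows.

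**Step 1.** Put $q_n=x_n+\delta_n(x_n-x_{n-1})$, where $\delta_n=\min\{\delta,\epsilon_n/\|x_n-x_{n-1}\|\}$, or $\delta_n=\delta$ if $x_n=x_{n-1}$.

**Step 2.** Call $\lambda$ *rejected at $q$* if

$$
\phi\|q-s(q,\lambda)\|<\lambda\|Aq-As(q,\lambda)\|. \tag{3.1}
$$

Let $\lambda_n$ be the first of $\gamma,\gamma\ell,\gamma\ell^2,\dots$ that is not rejected at $q_n$. Put

$$
s_n=s(q_n,\lambda_n),\qquad d_n=q_n-s_n-\beta\lambda_n(Aq_n-As_n),\qquad \theta_n=(1-\beta\phi)\frac{\|q_n-s_n\|^2}{\|d_n\|^2},
$$

with $\theta_n=0$ if $q_n=s_n$.

**Step 3.** With $H_n=\{x:\langle q_n-\beta\lambda_nAq_n-s_n,x-s_n\rangle\le0\}$, apply one of

$$
t_n=P_{H_n}(q_n-\tau\lambda_n\theta_nAs_n),\qquad \tau\in(0,2\beta), \tag{SE}
$$

$$
t_n=q_n-\tau\theta_nd_n,\qquad \tau\in(0,2). \tag{PC}
$$

**Step 4.** Apply one of

$$
x_{n+1}=(1-\zeta_n-\sigma_n)q_n+\sigma_nt_n, \tag{M}
$$

$$
x_{n+1}=\zeta_nf(t_n)+(1-\zeta_n)t_n. \tag{V}
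$$

In (M), $a\le\sigma_n\le1-\zeta_n$ for some constant $a>0$. In (V), $f:\mathcal H\to\mathcal H$ is a contraction with constant $\kappa\in[0,1)$.

---

**Remark 3.1** The pairs (SE, M), (SE, V), (PC, M) and (PC, V) give Algorithms 3.1–3.4 of [8], in that order. Every choice of parameters allowed there is allowed here. In particular, the conditions $\tau\in(0,2/\phi)$ and $\beta\in(\tau/2,1/\phi)$ of [8] are equivalent to ours for (SE).

If $q_n=s_n$, then $q_n\in S$ and one may stop, as in [8]. Our convention gives $t_n=q_n$ and lets the iteration continue. If $q_n\neq s_n$, then $d_n\ne0$, because $\beta\phi<1$ and the choice of $\lambda_n$ gives

$$
\|d_n-(q_n-s_n)\|\le\beta\phi\|q_n-s_n\|. \tag{3.2}
$$

### 3.2 The line search and the correction step

Both facts that we need about the line search come from the following observation.

**Lemma 3.1** *Assume (C1) and (C3). Let $u_n\rightharpoonup z$, and let each $\mu_n>0$ be either equal to $\gamma$ or rejected at $u_n$. Put $w_n=s(u_n,\mu_n)$. If $u_n-w_n\to0$, then $z\in S$.*

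*Proof* We have $w_n\in C$ and $w_n\rightharpoonup z$. By (C3), $Aw_n\rightharpoonup Az$ and $Au_n-Aw_n\to0$. By (3.1),

$$
\frac{\|u_n-w_n\|}{\mu_n}\le\max\Big\{\frac{\|u_n-w_n\|}{\gamma},\frac{\|Au_n-Aw_n\|}{\phi}\Big\}\to0 .
$$

For each $x\in C$, (2.1) now gives

$$
\langle Aw_n,x-w_n\rangle\ge\Big\langle \frac{u_n-w_n}{\beta\mu_n}+Aw_n-Au_n,\;x-w_n\Big\rangle\to0 .
$$

So Lemma 2.1(ii) applies. □

**Lemma 3.2** *Assume (C1) and (C3).*

(i) *The search in Step 2 terminates.*

(ii) *If $q_n\rightharpoonup z$ and $q_n-s_n\to0$ along a subsequence, then $z\in S$.*

*Proof* (i) Suppose that every $\gamma\ell^j$ is rejected at $q$, and put $w_j=s(q,\gamma\ell^j)$. Then $w_j\to P_C(q)$, so $\{Aw_j\}$ is bounded, and (3.1) forces $q-w_j\to0$. Lemma 3.1 with $u_j=q$ gives $q\in S$. But then $w_j=q$, and (3.1) reads $0<0$.

(ii) The number $\mu_n=\min\{\gamma,\lambda_n/\ell\}$ is equal to $\gamma$ or rejected at $q_n$. Applying (2.2) with $k_n=\mu_n/\lambda_n\in\{1,1/\ell\}$ gives

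$$
s_n=P_C\big(q_n-\beta\mu_nAq_n+(k_n-1)(q_n-s_n)\big).
$$

Since $P_C$ is nonexpansive, $\|s(q_n,\mu_n)-s_n\|\le(k_n-1)\|q_n-s_n\|$. Hence $q_n-s(q_n,\mu_n)\to0$ along the subsequence, and Lemma 3.1 applies. □

The comparison of two step sizes in (ii) is a form of a standard inequality of Gafni and Bertsekas [22]. The next lemma treats both corrections at once.

**Lemma 3.3** *Assume (C1)–(C3). For either rule in Step 3 there is $c>0$ such that, for all $n$ and all $p\in S$,*

$$
\|t_n-s_n\|\le\|q_n-s_n\|,\qquad \|t_n-p\|^2\le\|q_n-p\|^2-c\|q_n-s_n\|^2 .
$$

*Proof* Let $\omega=\tau/\beta$ for (SE) and $\omega=\tau$ for (PC), so that $0<\omega<2$. Put $c=\omega(2-\omega)(1-\beta\phi)^2/4$. Drop the index $n$ and write

$$
r=q-s,\qquad v=q-\beta\lambda Aq-s,\qquad h=q-\omega\theta\beta\lambda As .
$$

If $r=0$, then $t=q$ and there is nothing to prove, so let $r\ne0$.

Since $d=v+\beta\lambda As$, rule (PC) reads $t=h-\omega\theta v$. Rule (SE) reads $t=P_H(h)$. By (2.3), in both cases

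$$
t=h-\mu v\ \text{ for some }\mu\ge0,\qquad \|t-s\|\le\|h-\omega\theta v-s\|=\|r-\omega\theta d\| .
$$

From (3.2) we get $\langle r,d\rangle\ge(1-\beta\phi)\|r\|^2=\theta\|d\|^2$. We also get $\|d\|\le2\|r\|$, so that $\theta\|d\|\ge(1-\beta\phi)\|r\|/2$. Therefore

$$
\|t-s\|^2\le\|r\|^2-\omega(2-\omega)\theta^2\|d\|^2\le(1-c)\|r\|^2 ,
$$

which proves the first claim.

Next, $\langle As,s-p\rangle\ge0$ by pseudo-monotonicity, and $\langle v,s-p\rangle\ge0$ by (2.1). As $q-t$ is a nonnegative combination of $As$ and $v$, we conclude that

$$
\|t-p\|^2-\|q-p\|^2=\|t-s\|^2-\|r\|^2-2\langle q-t,s-p\rangle\le-c\|r\|^2 . \qquad\square
$$

### 3.3 Strong convergence

By Remark 3.1, the following statement contains Theorems 3.1–3.4 of [8].

**Theorem 3.1** *Assume (C1)–(C4), and let $\{x_n\}$ be generated by Algorithm 3.1 with either (SE) or (PC). Then $\{x_n\}$ converges strongly to a point $x^*\in S$. Under (M), $x^*$ is the element of $S$ of least norm. Under (V), $x^*$ is the unique point with $x^*=P_S(f(x^*))$.*

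*Proof* We first write both rules of Step 4 in the form

$$
x_{n+1}=\zeta_nf(y_n)+(1-\zeta_n)y_n,\qquad y_n=(1-\pi_n)q_n+\pi_nt_n,\qquad a\le\pi_n\le1 .
$$

For (V), take $\pi_n=a=1$. For (M), take $\pi_n=\sigma_n/(1-\zeta_n)$, $f=0$ and $\kappa=0$. By Lemma 2.1(i), $P_S\circ f$ is a well-defined contraction. Let $x^*$ be its fixed point, which is $P_S(0)$ under (M). Lemma 3.3 and the convexity of $\|\cdot\|^2$ give

$$
\|y_n-s_n\|\le\|q_n-s_n\|,\qquad ac\|q_n-s_n\|^2\le\|q_n-x^*\|^2-\|y_n-x^*\|^2 . \tag{3.3}
$$

Set

$$
\rho_n=\|x_n-x^*\|,\qquad \alpha_n=(1-\kappa)\zeta_n,\qquad g=f(x^*)-x^*,\qquad \Delta_n=\|q_n-x^*\|-\|y_n-x^*\|\ge0 .
$$

For $\eta>0$, consider the set of indices

$$
N_\eta=\{n:\ \rho_{n+1}>\eta\ \text{ and }\ \rho_{n+1}>(1-\alpha_n)\rho_n+\alpha_n\eta\}.
$$

If $n\notin N_\eta$, then $(\rho_{n+1}-\eta)_+\le(1-\alpha_n)(\rho_n-\eta)_+$. Since $\sum_n\alpha_n=\infty$, it follows that

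$$
N_\eta\text{ finite}\implies\limsup_{n\to\infty}\rho_n\le\eta . \tag{3.4}
$$

It therefore suffices to show that every $N_\eta$ is finite.

Step 1 gives $\|q_n-x_n\|\le\epsilon_n$. Hence the vector

$$
x_{n+1}-x^*-\zeta_ng=\zeta_n\big(f(y_n)-f(x^*)\big)+(1-\zeta_n)(y_n-x^*)
$$

has norm at most $(1-\alpha_n)\|y_n-x^*\|\le(1-\alpha_n)(\rho_n-\Delta_n)+\epsilon_n$. For $n\in N_\eta$, take its inner product with the unit vector $e_n=(x_{n+1}-x^*)/\rho_{n+1}$. This gives

$$
\rho_{n+1}\le(1-\alpha_n)(\rho_n-\Delta_n)+\epsilon_n+\zeta_n\langle g,e_n\rangle .
$$

Comparing with the definition of $N_\eta$ and dividing by $\zeta_n$, we obtain

$$
(1-\kappa)\eta+(1-\alpha_n)\frac{\Delta_n}{\zeta_n}<\frac{\epsilon_n}{\zeta_n}+\langle g,e_n\rangle\qquad(n\in N_\eta). \tag{3.5}
$$

The right side of (3.5) is at most $\|g\|+o(1)$. So $N_\eta$ is finite whenever $(1-\kappa)\eta>\|g\|$. By (3.4), $\{x_n\}$ is bounded, and hence so are $\{q_n\}$, $\{y_n\}$ and $\{f(y_n)\}$.

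Now suppose that $N_\eta$ is infinite for some $\eta>0$. Let $n\to\infty$ along a subsequence of $N_\eta$ on which $q_n$ converges weakly, say to $z$. By (3.5), $\Delta_n=O(\zeta_n)\to0$. By (3.3),

$$
ac\|q_n-s_n\|^2\le2\|q_n-x^*\|\,\Delta_n\to0,
$$

so $z\in S$ by Lemma 3.2(ii). Again by (3.3),

$$
\|x_{n+1}-q_n\|\le\zeta_n\|f(y_n)-y_n\|+2\|q_n-s_n\|\to0 .
$$

Thus $\langle g,x_{n+1}-x^*\rangle\to\langle g,z-x^*\rangle$, and this limit is nonpositive by (2.1) applied to $S$. Since $\rho_{n+1}>\eta$, we get $\limsup\langle g,e_n\rangle\le0$. Now (3.5) yields $(1-\kappa)\eta\le0$, a contradiction. □

**Remark 3.2** The argument compares with that of [8] as follows.

(i) Lemma 3.3 replaces the two descent estimates [8, Lemmas 3.3 and 3.4]. Its first inequality also replaces the separate argument that $t_n-q_n\to0$.

(ii) Lemma 3.2 proves the two statements whose proofs are referred to [9] in [8]. All test points lie in $C$, which is why pseudo-monotonicity outside $C$ is not needed.

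(iii) Inequality (3.5) replaces the boundedness inductions, the six recursions (Eq1)–(Eq6) of [8], and the lemma from [10].

(iv) Inertia enters only through $\|q_n-x_n\|\le\epsilon_n$. Theorem 3.1 therefore holds for every choice of $q_n$ with this property.

## 4 Conclusions

We have proved the four strong convergence theorems of Tan and Qin by one argument, for their full range of parameters and under slightly weaker assumptions on the operator. The only results used without proof are the basic properties of metric projections and weak convergence in Hilbert space, and the Banach contraction principle. Sequential weak continuity on $C$ remains a hypothesis. It is used once, in Lemma 3.1.
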